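# Rate and Capacity of Round-to-Nearest Maximal Ratio Combining for Massive MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much information survives in a floating-point combiner once the array is so large that its accumulator stagnates? Treating rounding errors as noise gives a rate bound that vanishes as the number $M$ of antennas grows. In this paper, we determine the mutual information itself. We consider a single-user i.i.d. Rayleigh uplink at a fixed signal-to-noise ratio $\rho$. The receiver uses maximal ratio combining (MRC) with exact products, summed recursively with rounding to nearest, $t$ significand bits and an unbounded exponent. First, for Gaussian inputs, we derive a rate formula for all $M$ and $t\ge2$, with an error of $O(\log(t+\log M))$ bits. Its main term rises to about $t$ at $M=2^t$ and then falls only as $t^2/\log M$. Then, we show that the capacity equals $\min\{t,\log_2M\}$ to the same accuracy, provided that $\rho\ge9/8$ or the combiner gain is tuned. Finally, for fixed $t$ and $M\to\infty$, we prove that the Gaussian-input rate has no limit. It approaches a periodic function of $\log\log M$ that exceeds two bits and does not depend on $t$.

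## I. Introduction

Low-precision arithmetic is an attractive way to reduce the cost of massive multiple-input-multiple-output (MIMO) receivers. Its weak point is the long inner product across the array, in which every antenna adds a rounding error.

The authors in [1] quantified this effect for MRC. They modeled rounding errors as independent zero-mean variables, following [2], and counted them as noise. With the error constant expanded to first order in the unit roundoff $u=2^{-t}$, their rate bound is

$$
\log_2\left(1+\frac{\rho M}{1+4\lambda_0^2u^2(\rho+1)M^2}\right),\tag{1}
$$

where $\lambda_0$ is a confidence parameter. This expression peaks at $M$ of order $2^t$, is $O(1)$ at $M=2^{2t}$, and tends to zero. Sharper error variances were later derived in [3], again for independent errors.

Beyond the peak, however, the errors of rounding to nearest are not centered. Most addends fall below half the spacing of the accumulator and are lost, which is known as stagnation or swamping. The authors in [4] estimated its effect on the variance of zero-mean sums. The authors in [5] formalized stagnation and gave methods to detect it. The second-moment theory in [6] covers general summation trees, and its experiments show that bias dominates once stagnation begins. These works measure how far the computed sum is from the exact one.

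For a receiver, the relevant question is what can be decoded from the computed sum. Large-array capacities under per-antenna nonlinearities were obtained in [7] from the Fisher information, but that framework gives the decoder all the antenna outputs. In finite-memory estimation, Hellman [8] designed machines that move only on extreme observations. We will see that a stagnating accumulator works on the same principle. Log-periodic fluctuations are also familiar from approximate counting [9].

To our knowledge, the mutual information of a round-to-nearest combiner has not been determined. There are two difficulties. The accumulator is a random walk whose step law changes at every power of two, and a converse must exclude information hidden in the low-order bits. We resolve both for the single-user i.i.d. Rayleigh uplink, with exact products, recursive summation and no overflow or underflow. No statistical model of the rounding errors is used. The paper makes three contributions.

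- **Rate with Gaussian inputs.** We determine the rate for all $M$ and $t\ge2$ within $O(\log(t+\log M))$ bits. If $M=\lceil 2^{\alpha t}\rceil$ with fixed $\alpha\ge1$, the rate is $\Theta(t)$ as $t\to\infty$, whereas (1) is bounded for $\alpha\ge2$.
- **Capacity.** To the same accuracy, the capacity is $\min\{t,\log_2M\}$ when $\rho\ge9/8$, and at every $\rho$ when the combiner gain is tuned. In these cases the decline beyond $M=2^t$ is caused by the input distribution.
- **Large-array limit at fixed precision.** As $M\to\infty$, the Gaussian-input rate oscillates forever within a range that lies above two bits and is the same for every $t\ge2$.

*Organization:* Sec. II gives the model, and Sec. III analyzes the accumulator. Sec. IV proves the rate and capacity results. Sec. V evaluates the formulas, and Sec. VI concludes.

*Notation:* $\log$ is base 2, $\log^+=\max\{\log,0\}$, and $\Lambda=t+\log M$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\rho$ unless stated otherwise. We write $\mathrm{poly}$ for a positive quantity that is at most $\Lambda^c$, with $c$ an absolute constant. Estimates with error $O(\log\Lambda)$ are trivial for bounded $\Lambda$, so their proofs assume that $\Lambda$ is large. The variable $\zeta$ is exponential with mean one.

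## II. System Model

### A. System Description

A base station with $M$ antennas receives

$$
\mathbf z=\sqrt\rho\,\mathbf h x+\mathbf n,\qquad \mathbf h,\mathbf n\sim\mathcal{CN}(0,\mathbf I_M),
$$

where $x$, $\mathbf h$ and $\mathbf n$ are independent and $\mathbb E|x|^2\le1$. It knows $\mathbf h$ and applies the combiner $\gamma\mathbf h$, with a gain $\gamma\in[1,2)$. Plain MRC has $\gamma=1$.

**Assumption 1** (*Arithmetic*). The output is $r_M$, where $r_0=0$ and

$$
r_m=\mathrm{fl}(r_{m-1}+\gamma h_m^*z_m).
$$

The products are exact. The operator $\mathrm{fl}$ rounds the real and imaginary parts to the nearest binary floating-point number with $t\ge2$ significand bits and an unbounded exponent.

**Definition 1** (*Rates*). For $x\sim\mathcal{CN}(0,1)$, let $R=I(x;r_M)$ and $R^{\rm csi}=I(x;r_M\mid\mathbf h)$. Let $C$ and $C^{\rm csi}$ be the suprema of these quantities over all inputs with $\mathbb E|x|^2\le1$.

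The superscript indicates that the decoder also has the channel state information (CSI). Since $x$ is independent of $\mathbf h$, we have $R\le R^{\rm csi}$ and $C\le C^{\rm csi}\le\log(1+\rho M)$.

### B. Floating-Point Accumulation

Put $N=2^{t-1}$ and $\mathbb D=\{2^k/\gamma:k\in\mathbb Z\}$. The variable $S_m=\Re(r_m)/\gamma$ lies on the grid

$$
\mathbb F=\{0\}\cup\{\pm jg:\ g\in\mathbb D,\ N\le j<2N\}.
$$

The interval $[Ng,2Ng)$ and its mirror image are the *binades* of spacing $g$. For $s=\pm jg$ with $g=2^k/\gamma$, define the *exponent* $k(s)=k$ and the *depth*

$$
d(s)=1+\min\{j-N,\,2N-j\}\le2^t .
$$

Let $a=\sqrt\rho\,\Re(x)$ and $G_m=|h_m|^2$. Then $S_m$ is the point of $\mathbb F$ nearest to $S_{m-1}+W_m$, where

$$
W_m=aG_m+\sqrt{G_m/2}\;\xi_m
$$

and the $\xi_m$ are i.i.d. standard Gaussian, independent of $(x,\mathbf h)$. Rounding is monotone, and $|S_m-S_{m-1}|\le2|W_m|$. Ties and the value $S_m=0$ for $m\ge1$ have probability zero. Primes denote the corresponding quantities for the imaginary part.

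**Lemma 1** (*Reduction to a real channel*).

(a) Given $a$, the $W_m$ are i.i.d., with

$$
\Pr\{\pm W>y\}=\pi_\pm e^{-y/\lambda_\pm}\quad(y\ge0),\qquad
\lambda_\pm=\frac{\sqrt{1+a^2}\pm a}{2},\qquad \pi_\pm=\frac{\lambda_\pm}{\lambda_++\lambda_-}.
$$

(b) We have $I(x;r_M\mid\mathbf h)\le I(a;S_M\mid\mathbf h)+I(a';S'_M\mid\mathbf h)$. If $a$ and $a'$ are i.i.d., then $I(x;r_M)\ge2I(a;S_M)$.

(c) If $\mathbb Ea^2\le\rho$, then $\mathbb E|k(S_M)|=O(\Lambda)$.

*Proof:* Near $v=0$,

$$
\mathbb Ee^{vW}=(1-av-v^2/4)^{-1}=[(1-\lambda_+v)(1+\lambda_-v)]^{-1},
$$

which proves (a). This is the standard mixture representation of the asymmetric Laplace law [10].

Given $\mathbf h$, the two real channels have independent noises. This gives the first part of (b), and the chain rule gives the second.

For (c), note that $|k(s)|\le|\log|s||+t+1$ and $\mathbb E|S_M|\le2M\sqrt{1+\rho}$. Also $\Pr\{|S_M|\le y\}\le4y$, because the density of $W_M$ is at most one. ∎

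## III. Accumulator Analysis with Round-to-Nearest Arithmetic

Let $\lambda=\max\{\lambda_+,\lambda_-\}$, so that $2\lambda=e^{\operatorname{arsinh}|a|}\ge1$. Put

$$
L=\max\{1,\ln(4M/N)\}\le\Lambda .
$$

Let $\Delta=\Delta(a)$ be the smallest element of $\mathbb D$ that is at least $2\lambda L$. Define $\theta=\theta(a)\in[0,1)$ and $\nu=\nu(a)$ by

$$
\Delta=2^\theta\cdot2\lambda L,\qquad \nu=Me^{-\Delta/(2\lambda)}=Me^{-2^\theta L}\le N/4.\tag{2}
$$

For large $M$, the accumulator typically stalls in the binade of spacing $\Delta$, and $\nu$ is the order of the number of addends that can still move it. Changing the sign of $a$ mirrors the walk, so we take $a>0$ in the next two subsections. Then $\lambda=\lambda_+$.

### A. Drift of the Accumulator

For $g>0$, define

$$
U_\pm(g)=\sum_{j\ge1}\Pr\{\pm W>(j-\tfrac12)g\}=\frac{\pi_\pm}{2\sinh(g/(2\lambda_\pm))}.
$$

The function $gU_+(g)$ is decreasing. Put $\kappa=\lambda/a\le1+1/(2a)$. Since $1/\lambda_--1/\lambda_+=4a$ and $\sinh v/\sinh w\le e^{v-w}$ for $0<v\le w$, we have

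$$
\beta(g):=\frac{U_-(g)}{U_+(g)}\le\left(1-\frac1\kappa\right)e^{-2ag}.\tag{3}
$$

Let $\mathbb G$ be either $\mathbb F$ or the grid $\mathbb F_\Delta$, which agrees with $\mathbb F$ on $[-2N\Delta,2N\Delta]$ and has constant spacing $\Delta$ outside. A *gap* is an open interval between consecutive grid points. Let $g(y)$ and $c(y)$ be the length and midpoint of the gap containing $y$. We regard $\beta$ as a function of $y$ through $g(y)$.

**Lemma 2** (*Drift identity*). Let $\omega\ge0$ be bounded and constant on each gap, and put

$$
F_\omega(s)=\int_0^s\frac{\omega(y)\,dy}{g(y)\,U_+(g(y))}.
$$

If $s\in\mathbb G$ and $\tilde s$ is the point of $\mathbb G$ nearest to $s+W$, then

$$
\mathbb E[F_\omega(\tilde s)-F_\omega(s)]^+=\mathbb E\,\omega(s+\lambda_+\zeta),\qquad
\mathbb E[F_\omega(s)-F_\omega(\tilde s)]^+=\mathbb E\,(\beta\omega)(s-\lambda_-\zeta).
$$

*Proof:* Crossing a gap $J=(y,y+g)$ changes $F_\omega$ by $\omega/U_+(g)$. If $y\ge s$, the gap is crossed with probability

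$$
\pi_+e^{-(y+g/2-s)/\lambda_+}=U_+(g)\,e^{-(y-s)/\lambda_+}(1-e^{-g/\lambda_+})=U_+(g)\Pr\{s+\lambda_+\zeta\in J\}.
$$

Likewise, a gap below $s$ is crossed with probability $U_-(g)\Pr\{s-\lambda_-\zeta\in J\}$. Sum over the gaps. ∎

Lemma 2 is exact even where the spacing changes. In particular, $F_1$ has drift at least $1/\kappa$ at every grid point.

### B. Location of the Computed Sum

**Lemma 3** (*Stagnation level*). For $g\in\mathbb D$, let $T_g=\sum_{m\le M}2|W_m|\mathbf 1\{|W_m|\ge g/2\}$. Then $\max_{m\le M}|S_m|\le Ng+T_g$, and

$$
\Pr\{T_\Delta>0\}\le\nu,\qquad \mathbb ET_\Delta\le2\Delta\nu,\qquad \Pr\{T_\Delta\ge N\Delta\}\le5/N.\tag{4}
$$

If $L>1$, then

$$
\Pr\{S_M<N\Delta\}\le\kappa\left(24e^{-(1-\theta)L/2}+4e^{-aL}\right).\tag{5}
$$

*Proof:* See Appendix A. ∎

Thus, unless $a$ or $1-\theta$ is small, the sum ends $O(\nu)$ grid steps above $N\Delta$ on average.

### C. Information in the Computed Sum

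**Lemma 4** (*Achievability*). If $a$ has a density bounded by $O(\Lambda)$, then

$$
I(a;S_M)\ge\tfrac12\,\mathbb E\left[\log^+\nu(a)\,\mathbf 1\{\Lambda^{-1}\le|a|\le\Lambda\}\right]-O(\log\Lambda).
$$

*Proof:* See Appendix B. ∎

**Lemma 5** (*Converse*). For every distribution of $a$ with $\mathbb Ea^2\le\rho$,

$$
I(a;S_M\mid\mathbf h)\le\tfrac12\,\mathbb E\log d(S_M)+O(\log\Lambda).
$$

*Proof:* See Appendix C. ∎

Lemma 4 uses an explicit estimator of $a$. Lemma 5 reflects that a sum lying $d$ steps inside a binade has an uncertainty of roughly $\sqrt d$ steps or more, even given $\mathbf h$. The same square-root law governs the Poisson channel [11].

## IV. Achievable Rate and Capacity

### A. Gaussian Inputs

Let $a\sim\mathcal N(0,\rho/2)$. The variable $Y=\log(2\lambda)$ has density

$$
f(y)=\frac{2\ln2}{\sqrt{\pi\rho}}\cosh(y\ln2)\,e^{-\sinh^2(y\ln2)/\rho},\qquad y\ge0.\tag{6}
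$$

Since $\theta$ is the fractional part of $-Y-\log(\gamma L)$, its density on $[0,1)$ lies between two positive constants that depend only on $\rho$. When $L>1$, (2) gives

$$
\log\nu=t-3-(2^\theta-1)L\log e.\tag{7}
$$

**Theorem 1** (*Rate with Gaussian inputs*). Under Assumption 1, for every $\rho>0$, $M\ge1$ and $\gamma\in[1,2)$, both $R$ and $R^{\rm csi}$ equal

$$
\mathbb E\left[\log M-2^{\theta(a)}L\log e\right]^++O(\log\Lambda).
$$

*Proof:* The main term is $\mathbb E\log^+\nu$. The range excluded in Lemma 4 has probability $O(1/\Lambda)$, and $\log^+\nu\le t$. Hence Lemmas 1 and 4 give the lower bound on $R$.

If $L=1$, the upper bound follows from $R^{\rm csi}\le\log(1+\rho M)$. Let $L>1$. By Lemmas 1 and 5, it suffices to show that

$$
\mathbb E\log d(S_M)\le\mathbb E\log^+\nu+O(\log\Lambda).
$$

Call $a$ *regular* if $|a|L\ge3\ln\Lambda$ and $(1-\theta)L\ge6\ln\Lambda$. For a regular $a$, which we may take positive, $\kappa\le\Lambda$. So (5) gives $S_M\ge N\Delta$ except with probability $28\Lambda^{-2}$. When $S_M\ge N\Delta$, we have $d(S_M)\le1+T_\Delta/\Delta$. Jensen's inequality and (4) now yield

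$$
\mathbb E[\log d(S_M)\mid a]\le\log(1+2\nu)+28t\Lambda^{-2}\le\log^+\nu+O(1).
$$

The irregular values of $a$ have probability $O(L^{-1}\log\Lambda)$. For these, (7) gives $\log d(S_M)\le t\le\log^+\nu+O(L)$. Their total excess is therefore $O(\log\Lambda)$. ∎

**Corollary 1** (*Impact of $M$*). Fix $\rho>0$ and let $t\to\infty$.

(a) If $M\le2^t$, then $R=\log M+O(\log t)$.

(b) If $t\le\log M=o(t^2/\log t)$, then $R=\Theta(t^2/\log M)$.

(c) Let $M=\lceil2^{\alpha t}\rceil$ with fixed $\alpha\ge1$. The average of $R/t$ over $\log\gamma$ uniform on $[0,1)$ tends to

$$
\psi(\alpha)=\begin{cases}\alpha-(\alpha-1)\log e,&1\le\alpha\le2,\\[3pt] \alpha\log\dfrac{\alpha}{\alpha-1}-\log e,&\alpha\ge2.\end{cases}
$$

*Proof:* In (a), $L\le\ln8$. In (b), (7) and the bounds on the density of $\theta$ give $\mathbb E\log^+\nu=\Theta(t\min\{1,t/L\})$. Moreover, $t+L=\Theta(\log M)$, and the error in Theorem 1 is $O(\log t)$. In (c), averaging over $\gamma$ makes $\theta$ uniform, so the limit is $\int_0^1[\alpha-(\alpha-1)2^\theta]^+d\theta$. ∎

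Corollary 1 confirms the order of the optimal array size found in [1]. The decay after the peak is much slower than (1) suggests.

### B. Optimized Inputs

**Theorem 2** (*Capacity*). Under Assumption 1, for every $\rho>0$, $M\ge1$ and $\gamma\in[1,2)$,

$$
\min\left\{1,\frac{8\rho}9\right\}\min\{t,\log M\}-O(\log\Lambda)\le C\le C^{\rm csi}\le\min\{t,\log M\}+O(\log\Lambda).
$$

For a suitable gain $\gamma$, depending on $(\rho,t,M)$, the factor $\min\{1,8\rho/9\}$ can be replaced by one.

*Proof:* The upper bound follows from Lemmas 1 and 5, together with $d\le2^t$ and $C^{\rm csi}\le\log(1+\rho M)$.

For the lower bound, choose $y_*\in(3/\Lambda,1+3/\Lambda]$ with $2^{y_*}L\in\mathbb D$. Consider the interval

$$
\mathcal A=\{\sinh(y\ln2):\ y_*-1/\Lambda\le y\le y_*\}.
$$

Its length is at least $(\ln2)/\Lambda$, and it lies in $[1/\Lambda,\ 3/4+O(1/\Lambda)]$. On $\mathcal A$ we have $\theta\le1/\Lambda$, so

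$$
\nu\ge Me^{-L-1}=e^{-1}\min\{M/e,\,2^{t-3}\}.
$$

By Lemma 4, the uniform input on $\mathcal A$ gives $I(a;S_M)\ge\frac12\min\{t,\log M\}-O(\log\Lambda)$.

Use this input with probability $p$, and send $a=0$ otherwise. Choose $a'$ independently in the same way. The constraint $\mathbb Ea^2\le\rho/2$ holds for some $p=\min\{1,8\rho/9\}-O(1/\Lambda)$. The bound now follows from $I(a;S_M)\ge p\,I(a;S_M\mid a\ne0)$ and Lemma 1.

If the gain is free, take $y_*=\operatorname{arsinh}(\sqrt{\rho/2})/\ln2$ and choose $\gamma$ so that $2^{y_*}L\in\mathbb D$. The same argument then works with $p=1$. ∎

The error in Theorem 2 is $o(t)$ whenever $\log\log M=o(t)$. For a fixed gain and $\rho<9/8$, the two bounds do not match, and we do not determine the capacity in that case.

### C. Large Arrays at Fixed Precision

For $a\sim\mathcal N(0,\rho/2)$, define the entropy

$$
\mathcal H(\varphi)=H\left(\operatorname{sign}a,\ \left\lceil\frac{\operatorname{arsinh}|a|}{\ln2}+\varphi\right\rceil\right).
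$$

**Theorem 3** (*Limiting oscillation*). Under Assumption 1, fix $\rho>0$, $t\ge2$ and $\gamma$. As $M\to\infty$, both $R$ and $R^{\rm csi}$ equal

$$
2\mathcal H\big(\log(\gamma\ln M)\big)+o(1).
$$

The function $\mathcal H$ is continuous, 1-periodic, nonconstant and greater than one. Hence the limit points of either rate fill the nondegenerate interval $[2\min\mathcal H,\,2\max\mathcal H]$, which does not depend on $t$.

*Proof:* Constants in this proof may depend on $t$. Let $Q=\operatorname{sign}(a)N\Delta(a)$, so that $H(Q)=\mathcal H(\log(\gamma L))$. Put $\delta=L^{-1/2}$.

Except with probability $O(\delta)$, we have $|a|\ge\delta$ and $\delta\le\theta\le1-\delta$. For such $a$, (4), (5) and (7) bound $\Pr\{S_M\ne Q\mid a\}$ by $O(\sqrt L\,e^{-\sqrt L/2})$. Thus

$$
\varepsilon:=\Pr\{S_M\ne Q\}=O(L^{-1/2}).
$$

Any variable $X$ on $\mathbb F\setminus\{0\}$ satisfies $H(X)\le t+2\log(1+\mathbb E|k(X)|)+O(1)$. Both $S_M$ and $Q$ have $\mathbb E|k|=O(L)$, the former by Lemma 1(c). Conditioning on whether $S_M=Q$, as in Fano's inequality, gives

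$$
H(S_M\mid Q)+H(Q\mid S_M)=O\big(\varepsilon\log(L/\varepsilon)\big)\to0.
$$

Since $Q$ is a function of $a$,

$$
H(Q)-H(Q\mid S_M)\le I(a;S_M)\le I(a;S_M\mid\mathbf h)\le H(Q)+H(S_M\mid Q).
$$

By Lemma 1(b), both rates equal $2\mathcal H(\log(\gamma L))+o(1)$.

Periodicity of $\mathcal H$ is immediate. For $y\in[0,1]$, put $P(y)=\Pr\{Y\le y\}$ and $P_j(y)=\Pr\{y+j<Y\le y+j+1\}$. Then

$$
\mathcal H(-y)=1-P(y)\log P(y)-\sum_{j\ge0}P_j(y)\log P_j(y)>1.
$$

By (6), $|\log P_j|=O(4^j)$ and $|P_j'|=O(e^{-c4^j})$ for some $c>0$. So the series is continuously differentiable on $[0,1]$. The term $-P\log P$ is continuous and has infinite slope at $0$, since $f(0)>0$. Hence $\mathcal H$ is continuous and nonconstant.

Finally, $\log L-\log\ln M\to0$, and $\log\ln M$ tends to infinity with increments that tend to zero. This proves the remaining assertions. ∎

### D. Insights for MRC with Round-to-Nearest Arithmetic

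**Remark 1** (*A large error need not destroy information*). For $M\gg2^t$, the accumulator misses almost all of the exact sum. Its position still counts the rare large addends, and their frequency depends on the transmitted symbol. Counting the error as noise discards this information. The expression (1) is only claimed as a lower bound in [1], so there is no contradiction, but it does not follow the mutual information beyond the peak.

**Remark 2** (*The loss comes from the codebook*). Amplitudes with $\theta\approx0$ drive the accumulator well into its last binade. Amplitudes with $\nu\ll1$ typically leave it at a power of two. A Gaussian codebook uses both kinds, while the input in Theorem 2 uses only the first.

**Remark 3** (*The combiner becomes a compander*). In Theorem 3, each accumulator acts as a uniform quantizer of $\operatorname{arsinh}|a|$ with step $\ln2$ that also keeps the sign. Squaring $M$ shifts its thresholds by one full step, which produces the oscillation.

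## V. Numerical Evaluation and Discussion

The values below are evaluations of the formulas, not simulations. Table I compares the gain-averaged rate of Corollary 1(c) with the corresponding limit $[2-\alpha]^+$ of (1).

**Table I.** Rate per significand bit for $M=\lceil2^{\alpha t}\rceil$ and $t\to\infty$.

| $\alpha$ | 1 | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Bound (1) | 1 | 0.5 | 0 | 0 | 0 |
| Gaussian input, $\psi(\alpha)$ | 1 | 0.779 | 0.557 | 0.312 | 0.217 |
| Capacity, $\rho\ge9/8$ | 1 | 1 | 1 | 1 | 1 |

At $\rho=10$ dB, the function in Theorem 3 takes the values $2\mathcal H(0)\approx5.71$ and $2\mathcal H(1/2)\approx5.95$ bits.

The constants in our error terms are not optimized, so the theorems do not give accurate values for short formats such as fp16. Rounded inputs and products, limited exponent ranges and multiple users are outside our model.

## VI. Conclusions

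We have characterized the information rate of single-user MRC in Rayleigh fading, with exact products and recursive round-to-nearest summation. Up to $O(\log(t+\log M))$ bits, the Gaussian-input rate decays as $t^2/\log M$ beyond $M=2^t$. To the same accuracy, the capacity remains $t$ when $\rho\ge9/8$ or the gain is tuned. At fixed precision, the Gaussian-input rate neither vanishes nor converges as the array grows.

## Appendix A: Proof of Lemma 3

*Upper estimates.* Let $Z_m=\max\{S_m,Ng\}$. The gap above $Z_{m-1}$ has length at least $g$. By monotonicity, $Z_m\le Z_{m-1}$ if $W_m<g/2$, and $Z_m\le Z_{m-1}+2W_m$ otherwise. The same argument applies to $-S_m$. This proves the pathwise bound.

The variable $|W|$ is stochastically dominated by $\lambda\zeta$, and $2\lambda\le\Delta$. Therefore

$$
\Pr\{T_\Delta>0\}\le\nu,\qquad \mathbb ET_\Delta\le(\Delta+2\lambda)\nu\le2\Delta\nu,\qquad \operatorname{Var}T_\Delta\le5\Delta^2\nu.
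$$

Chebyshev's inequality and $\nu\le N/4$ complete (4).

*Hitting time.* Put $s_*=N\Delta$ and $F=F_1$ on $\mathbb F$. Let $\tau$ be the first time the walk is at or above $s_*$. The gap below $s_*$ has midpoint $c_*=s_*-\Delta/4$.

Start from $s<s_*$. By memorylessness, given $\tau<\infty$, the overshoot $S_{\tau-1}+W_\tau-c_*$ has the law of $\lambda\zeta$. A gap with midpoint $c>s_*$ is thus crossed at time $\tau$ with probability

$$
e^{-(c-c_*)/\lambda}\le\Pr\{W>c-s_*\}/\pi_+ .
$$

Lemma 2 gives $\mathbb E[F(S_\tau)-F(s_*);\tau<\infty]\le1/\pi_+\le2$. Since $F$ has drift at least $1/\kappa$, optional stopping at $\tau\wedge m$, followed by $m\to\infty$, yields

$$
\mathbb E_s\tau\le\kappa\,(F(s_*)-F(s)+2).\tag{8}
$$

All gaps in $(0,s_*)$ have length at most $\Delta/2$. Hence $F(s_*)\le2N/U_+(\Delta/2)\le4Ne^{\Delta/(4\lambda)}$. As $M=Ne^L/4$ and $2^{\theta-1}\le(1+\theta)/2$, Markov's inequality gives

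$$
\Pr\{\tau>M\}\le6\kappa Ne^{\Delta/(4\lambda)}/M\le24\kappa e^{-(1-\theta)L/2}.
$$

*Last exit.* If $\tau\le M$ and $S_M<s_*$, the walk jumps from $[s_*,\infty)$ to some $s<s_*$ at a time $m$ and does not return by time $M$. The probability of a jump to $s$ is largest from $s_*$. Call this value $p(s)$. Summing over $m$ and $s$ bounds the probability of the event by

$$
\sum_{s<s_*}p(s)\,\mathbb E_s\tau\le\kappa\left(\mathbb E\beta(s_*-\lambda_-\zeta)+2\Pr\{W<-\Delta/4\}\right),
$$

where we used (8) and Lemma 2.

The binade below $s_*$ has length $N\Delta/2$ and spacing $\Delta/2$. Also, $1/\lambda_-=4\lambda\ge4a$. By (3),

$$
\mathbb E\beta(s_*-\lambda_-\zeta)\le e^{-a\Delta}+e^{-N\Delta/(2\lambda_-)}\le2e^{-a\Delta},
$$

and $\Pr\{W<-\Delta/4\}\le e^{-a\Delta}$. Since $\Delta\ge L$, (5) follows. ∎

## Appendix B: Proof of Lemma 4

*Step 1: The estimator.* For a trial amplitude $b>0$, define on $\mathbb F$

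$$
V_b(s)=\int_0^s\frac{dy}{g(y)\,(U_+-U_-)(g(y))},
$$

with $U_\pm$ evaluated at amplitude $b$. As $b$ grows, $U_+/\pi_+$ increases and $U_-$ decreases. Hence

$$
\partial_b\ln(U_+-U_-)\ge\partial_b\pi_+=\tfrac12(1+b^2)^{-3/2}.
$$

For $s>0$, the function $\ln V_b(s)$ is therefore continuous and decreases at rate at least $1/\mathrm{poly}$ on $(0,2\Lambda]$. It tends to infinity as $b\downarrow0$.

Let $\hat a(s)$ be the solution of $V_b(s)=M$ in this interval, or $2\Lambda$ if there is none. Put $\hat a(-s)=-\hat a(s)$. For $0<a\le\Lambda$ and $\delta\le1/2$,

$$
|V_a(s)/M-1|\le\delta\quad\Longrightarrow\quad|\hat a(s)-a|\le\mathrm{poly}\cdot\delta.\tag{9}
$$

*Step 2: Fluctuations.* Fix $a\in[\Lambda^{-1},\Lambda]$ with $\nu\ge\Lambda$. Then $\kappa$, $\lambda$ and $\Delta$ are $\mathrm{poly}$, and $N\ge4\Lambda$.

Let $\tilde S_m$ be the walk on $\mathbb F_\Delta$ with the same addends. By Lemma 3, with probability $1-O(1/\Lambda)$, the two walks coincide and remain in $(-2N\Delta,2N\Delta)$.

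On $\mathbb F_\Delta$, take $\omega=1/(1-\beta)\in[1,\kappa]$ and $F=F_\omega$. This function equals $V_a$ on that interval. Since $\beta\omega=\omega-1$, Lemma 2 gives

$$
F(\tilde S_M)-M=\mathcal M+\sum_{m<M}e(\tilde S_m),\qquad e(s)=\mathbb E[\omega(s+\lambda_+\zeta)-\omega(s-\lambda_-\zeta)],\tag{10}
$$

where $\mathcal M$ is a sum of $M$ martingale differences.

Every gap of $\mathbb F_\Delta$ satisfies

$$
gU_+(g)\ge\Delta U_+(\Delta)\ge\nu/(2M).\tag{11}
$$

So a one-step increment $D$ of $F$ obeys $|D|\le4\kappa M|W|/\nu$. Repeat the proof of Lemma 2 with the identity $\mathbb E[\pm W\mid\pm W>y]=y+\lambda_\pm$. Because $|c(y)-y|\le\Delta/2$, this gives

$$
\mathbb E|DW|\le2\kappa(2\lambda+\Delta/2)
$$

from any starting point. Consequently, $\mathbb ED^2\le\mathrm{poly}\cdot M/\nu$ and $\mathbb E\mathcal M^2\le\mathrm{poly}\cdot M^2/\nu$.

*Step 3: Bias at the binade boundaries.* The function $\omega$ changes only at the points $\pm Ng$ with $g\in\mathbb D$ and $g\le\Delta$. Each of them is within distance one of

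$$
\mathcal P=\{0\}\cup\{\pm Ng:\ g\in\mathbb D,\ 1/N\le g\le\Delta\},
$$

a set of $O(\Lambda)$ points. Since $\lambda\ge1/2$,

$$
|e(s)|\le\kappa\exp(2)\sum_{b\in\mathcal P}\exp(-|s-b|/\lambda).
$$

Fix $b\in\mathcal P$. Put $v=1/(6\kappa)$ and $\vartheta=v/(\lambda+\Delta)\le1/\lambda$. Use the weight $\omega_b(y)=\exp(-\vartheta|c(y)-b|)$. By Lemma 2 and (3), the drift of $F_{\omega_b}$ at $s$ is at least

$$
e^{-\vartheta|s-b|}\left[\mathbb Ee^{-\vartheta(\lambda\zeta+\Delta/2)}-\Big(1-\frac1\kappa\Big)\mathbb Ee^{\vartheta(\lambda\zeta+\Delta/2)}\right].
$$

The first expectation is at least $1-v$, and the second is at most $1+2v$. The bracket is therefore at least $1/\kappa-3v=1/(2\kappa)$.

By (11), the range of $F_{\omega_b}$ has length at most $8M/(\vartheta\nu)$. Summing the drift over time gives

$$
\mathbb E\sum_{m<M}e^{-\vartheta|\tilde S_m-b|}\le\frac{16\kappa M}{\vartheta\nu}.
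$$

Hence the last sum in (10) has expected absolute value at most $\mathrm{poly}\cdot M/\nu$.

*Step 4: Mutual information.* Steps 2 and 3 give $\mathbb E|F(\tilde S_M)/M-1|\le\mathrm{poly}/\sqrt\nu$. By Markov's inequality, (9) and symmetry, there is an absolute constant $c_1\ge1$ such that

$$
\Pr\left\{|\hat a(S_M)-a|>\Lambda^{c_1}/\sqrt\nu\ \middle|\ a\right\}=O(1/\Lambda)\tag{12}
$$

whenever $\Lambda^{-1}\le|a|\le\Lambda$ and $\nu\ge\Lambda^{2c_1}$.

Let $p$ be the density of $a$. Every conditional density $q$ satisfies $I(a;S_M)\ge\mathbb E\log[q(a\mid S_M)/p(a)]$, which is the standard variational bound [12]. Choose

$$
q(a\mid s)=\frac{p(a)}2+\frac{\mathbf 1\{|a-\hat a(s)|\le1\}}{4(1+t\ln2)\max\{|a-\hat a(s)|,2^{-t}\}}.
$$

The integrand is always at least $-1$. When (12) applies and its exceptional event does not occur, the integrand is at least $\frac12\log\nu-O(\log\Lambda)$. That event costs $O(t/\Lambda)$, and the amplitudes with $\nu<\Lambda^{2c_1}$ cost $O(\log\Lambda)$. ∎

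## Appendix C: Proof of Lemma 5

We use the following known result.

**Lemma 6** (*Discrete log-concave laws* [13, Theorem 1.1 and Corollary 4.3]). Sums of independent log-concave integer-valued variables are log-concave. Every such variable $X$ satisfies $\max_j\Pr\{X=j\}\le2/\sqrt{1+4\operatorname{Var}X}$.

*Step 1: Reduction.* Put $P_{\mathbf h}(s)=\Pr\{S_M=s\mid a,\mathbf h\}$. The sum of $1/d(s)$ over a binade is at most $2t$. So, for a small absolute constant $c>0$, the weights

$$
q(s)=\frac{c}{t\,(1+|k(s)|)^2\,d(s)}
$$

sum to at most one. Lemma 1(c) and Jensen's inequality give

$$
I(a;S_M\mid\mathbf h)\le\mathbb E\log\frac{P_{\mathbf h}(S_M)}{q(S_M)}
\le\tfrac12\mathbb E\log d(S_M)+\mathbb E\log\left[P_{\mathbf h}(S_M)\sqrt{d(S_M)}\right]+O(\log\Lambda).
$$

The last logarithm inside an expectation is at most $t/2$, and $\Pr\{|a|>\Lambda\}\le\rho/\Lambda^2$. By symmetry, it suffices to prove for each fixed $a\in[0,\Lambda]$ that

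$$
P_{\mathbf h}(S_M)\sqrt{d(S_M)}\le\mathrm{poly}\quad\text{with probability }1-O(1/\Lambda).\tag{13}
$$

With probability $1-O(1/\Lambda)$, we have $G_M\ge\Lambda^{-2}$ and $\max_m|W_m|<\Lambda^3$. The pathwise bound in Lemma 3 then shows that the spacing of $S_M$ is at most $4\Lambda^3$.

*Step 2: Conditional variance of one step.* Fix $g\le4\Lambda^3$. Let $K_m$ be the integer nearest to $W_m/g$, and put

$$
\bar K=\mathbb E|K_m|=U_+(g)+U_-(g)\le2(1+\lambda/g)e^{-g/(2\lambda)},\qquad
X_m=\min\{\operatorname{Var}(K_m\mid G_m),\,1+1/g\}.
$$

We claim that, for an absolute constant $c_0\ge1$,

$$
\mathbb EX_m\ge\Lambda^{-c_0}\bar K.\tag{14}
$$

Suppose first that $g\le1/4$. When $G_m\ge1$, the conditional standard deviation of $K_m$ is at least $1/(\sqrt2g)-1/2\ge1/(2g)$. Thus $\mathbb EX_m\ge1/(eg)$, which proves (14).

Now let $g>1/4$. Put $y=g/2$, $A=\sqrt{1+a^2}$ and $p(w)=\Pr\{W>y\mid G=w\}$. For $w\le y/A$, we have $p(w)\le1/2$. The indicator of $K_m\ge1$ is a 1-Lipschitz function of $K_m$, so $X_m\ge p(w)/2$ when $G_m=w$.

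For $w=(1-\epsilon)y/A$ with $0\le\epsilon\le\Lambda^{-2}$,

$$
w+\frac{(y-aw)^2}{w}=\frac y\lambda+\frac{yA\epsilon^2}{1-\epsilon}\le\frac y\lambda+6 .
$$

The Gaussian tail bound $\Pr\{\xi>z\}\ge e^{-z^2/2}/(3+3z)$, for $z\ge0$, therefore gives $e^{-w}p(w)\ge e^{-y/\lambda}/\mathrm{poly}$. These values of $w$ form an interval of length at least $1/(16\Lambda^3)$. Integrating over it proves (14).

*Step 3: Shallow points.* Group the grid points into classes $(g,B)$ by their spacing $g\le4\Lambda^3$ and their depth $d\in[B,2B)$, where $B$ is a power of two. Call a class *shallow* if $B\le\Lambda^{c_0+10}(1+1/g)$.

The rounding cell of a point with spacing $g$ has length at most $g$. Conditioning on $S_{M-1}$ and using $G_M\ge\Lambda^{-2}$, we obtain

$$
P_{\mathbf h}(s)\le\min\left\{1,\frac g{\sqrt{\pi G_M}}\right\}\le\frac{2\Lambda}{1+1/g}.
$$

For a shallow class this is at most $\mathrm{poly}/B$, as (13) requires.

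*Step 4: Deep points.* Every other class has $1/g<B\le2^t$, so there are $O(\Lambda^2)$ of them. Fix one. Since $\bar K\le4\Lambda(1+1/g)$,

$$
\ell_0:=\left\lfloor\frac B{\Lambda^5\bar K}\right\rfloor\ge\frac B{2\Lambda^5\bar K}.
$$

Let $\ell=\min\{\ell_0,M\}$. Let $\mathcal E$ be the event that $\sum_{m>M-\ell}|K_m|\le B/4$. By Markov's inequality, $\Pr(\mathcal E^c)\le4\Lambda^{-5}$.

Suppose that $\mathcal E$ holds and $S_M=s$ belongs to the class. We show by backward induction that the last $\ell$ steps stay in the binade of $s$ and satisfy $S_m=S_{m-1}+gK_m$.

If this holds for the steps after $m$, then $S_m$ is at least $|K_m|+2$ spacings from both ends of the binade. Also, $|S_m-S_{m-1}|\le|W_m|+g/2\le(|K_m|+1)g$. So $S_{m-1}$ lies in the same binade and is a multiple of $g$. The identity follows.

If $\ell=M$, this contradicts $S_0=0$. The class then has probability at most $4\Lambda^{-5}$.

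Otherwise $\ell=\ell_0$. By (14), the sum $\sum_{m>M-\ell}X_m$ has mean at least $B/(2\Lambda^{c_0+5})$. Its terms are independent and lie in $[0,1+1/g]$. Chebyshev's inequality shows that the sum is at least

$$
\sigma^2:=B/(4\Lambda^{c_0+5})
$$

outside a set of channels $\mathbf h$ of probability at most $8\Lambda^{-5}$.

Given $\mathbf h$, these $K_m$ are independent of each other and of $S_{M-\ell}$. Each is log-concave, since its probabilities are samples of a Gaussian density convolved with the indicator of an interval. For the remaining channels, Lemma 6 therefore gives

$$
\Pr\{S_M=s,\ \mathcal E\mid\mathbf h\}\le\max_j\Pr\Big\{\sum_{m>M-\ell}K_m=j\ \Big|\ \mathbf h\Big\}\le\frac1\sigma .
$$

Whenever $P_{\mathbf h}(s)>2/\sigma$, it follows that $P_{\mathbf h}(s)\le2\Pr\{S_M=s,\ \mathcal E^c\mid\mathbf h\}$. Summing over the class and averaging over $\mathbf h$ yields

$$
\Pr\{S_M\text{ is in the class and }P_{\mathbf h}(S_M)>2/\sigma\}\le16\Lambda^{-5}.
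$$

Since $2/\sigma\le\mathrm{poly}/\sqrt B$, a union bound over the $O(\Lambda^2)$ classes proves (13). ∎
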